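# A first-order regularized algorithm with polynomial-cost iterations for approximate strong criticality in convexly constrained low order-value optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of the sum of the $q$ smallest of $m$ functions over an arbitrary closed convex set that is accessed only through projections. The functions have Lipschitz continuous gradients and the objective is bounded below. Álvarez, Birgin, and Martínez showed that $O(\epsilon^{-2})$ iterations suffice to find a point that is $\epsilon$-critical for every active choice of $q$ functions. We show that the first step of their iteration is NP-hard. We then give a deterministic method that keeps the $O(\epsilon^{-2})$ bound and, in exact arithmetic, needs only polynomially many projections and operations per iteration. Its output is $\epsilon$-critical for every choice that is within $\delta$ of being active, where $\delta$ is of order $\epsilon^2$ divided by a polynomial in $m$. Neither $\delta$ nor the iteration bound depends on the dimension, the size of the gradients, or the geometry of the feasible set. All limit points are strongly critical. The order $\epsilon^2$ is the best possible for $\delta$, and attaining $\delta=\epsilon^2/m^{\gamma}$ with a fixed $\gamma<1/2$ is NP-hard.

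**Keywords:** Low order-value optimization, strong criticality, convex constraints, regularized models, complexity, NP-hardness.

**Mathematics Subject Classification:** 90C30, 90C26, 65K05, 90C60, 68Q25.

## 1 Introduction

The low order-value optimization (LOVO) problem [4] asks for a point of a set $\Omega\subseteq\mathbb R^n$ that minimizes the sum of the $q$ smallest values among $f_1(x),\dots,f_m(x)$. It models parameter estimation with outliers and protein alignment, among other applications [4, 9]. The objective is the minimum of $\binom mq$ smooth functions, one for each *selection* of $q$ indices. A point is *weakly critical* if it is critical for some selection that attains the minimum, and *strongly critical* if it is critical for all of them. Only the second property excludes feasible directions of first-order descent.

An unconstrained method with strongly critical limit points was given in [4]. The first worst-case analysis is due to Álvarez, Birgin, and Martínez [3]. For closed convex $\Omega$, they proved that a regularized projected gradient method finds a strongly critical point with precision $\epsilon$ in $O(\epsilon^{-2})$ iterations [3, Thm. 4.3], and that its limit points are weakly critical. They asked for a method that has both a complexity bound and strongly critical limit points. A derivative-free method with a complexity bound for weak criticality appeared later in [19].

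The bound in [3] counts iterations and evaluations, but not the work within an iteration. Each iteration begins by finding an active selection whose projected gradient is largest up to a fixed factor, and there may be exponentially many active selections. The same difficulty arises in difference-of-convex programming, where strong criticality is called d-stationarity. Pang, Razaviyayn, and Alvarado [18] solve one subproblem for each nearly active piece, or for one drawn at random. Lu, Zhou, and Sun [16] obtain iteration bounds for a stationarity notion that involves all nearly active pieces. Random perturbations and sampling are used in [10, 15, 17] to make the iterations cheaper.

Another approach searches along feasible directions. For polyhedra, Beck and Hallak [5] use generators of the cone of feasible directions, whose number can be exponential. Greenstein and Hallak [12] show that one random direction per iteration makes all limit points d-stationary almost surely, on any closed convex set. In [13] they obtain a finite-time bound for approximate d-stationarity, using exact line searches and curvature bounds on the boundary of $\Omega$. These works treat more general objectives than ours. To our knowledge, none of them gives a polynomial bound on the total work for the LOVO problem on an arbitrary closed convex set.

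We prove such a bound. Suppose that the gradient of every selection is $L$-Lipschitz, with $L\ge1$, and that the initial objective value exceeds the infimum by at most $\Delta$. Let $1\le q<m$ and $s=\min\{q,m-q\}$. We give a deterministic method, which does not need to know $L$, with the following properties (Theorems 4.2 and 4.3).

1. After $O(L\Delta\epsilon^{-2}+\log(2L))$ iterations, with one evaluation each, it returns a point that is $\epsilon$-critical for every selection whose value is within $\delta$ of the minimum. Here $\delta$ is at least a universal constant times $\epsilon^2/(L\,(sm\log m)^4)$. The guarantee in [3] is the case $\delta=0$, and its bound is quadratic in $L$.
2. In exact arithmetic, an iteration needs $O(s^4m^3\log^2m)$ projections and a number of operations that is polynomial in $m$ and linear in $n$.
3. If the method is run indefinitely, every limit point is strongly critical.

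Our Lipschitz assumption is standard, but it is stronger than that of [3], which requires only a quadratic upper bound at the trial points.

We also prove that the first step of the method in [3] is NP-hard, and that a polynomial loss in $\delta$ is unavoidable for polynomial-time algorithms unless P = NP (Theorem 5.1). The proof shows that approximate strong criticality is hard even to test at a given point. For this reason our method never tests it at the current iterate. It either finds a descent step or constructs a nearby point, possibly slightly uphill, at which all remaining near-ties are harmless.

Section 2 contains the definitions. Section 3 presents the procedure that separates ties, and Section 4 presents the complete method and its analysis. The hardness results are in Section 5, and Section 6 gives conclusions.

**Notation.** $\|\cdot\|$ is the Euclidean norm and $P_\Omega$ is the Euclidean projection onto $\Omega$. Operation counts refer to exact arithmetic operations and comparisons of real numbers. Projections are counted separately.

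## 2 Problem definition and preliminaries

Let $\Omega\subseteq\mathbb R^n$ be nonempty, closed, and convex; the case $\Omega=\mathbb R^n$ is allowed. Let $1\le q<m$ and $s=\min\{q,m-q\}$. (For $q=m$ the problem is smooth.)

**Assumption A1.** *Each of $f_1,\dots,f_m$ is of class $C^1$ on an open set containing $\Omega$.*

A *selection* is a set $C\subset\{1,\dots,m\}$ with $q$ elements. There are $r=\binom mq$ selections. With $F_C=\sum_{j\in C}f_j$ and $F_{\min}=\min_C F_C$, the LOVO problem is

$$\text{Minimize } F_{\min}(x)\text{ subject to }x\in\Omega. \tag{1}$$

For $x\in\Omega$ and $\delta\ge0$, define

$$I_\delta(x)=\{C\mid F_C(x)\le F_{\min}(x)+\delta\},\qquad \chi_C(x)=\|P_\Omega(x-\nabla F_C(x))-x\|. \tag{2}$$

We call $x$ *$(\epsilon,\delta)$-strongly critical* if $\chi_C(x)\le\epsilon$ for all $C\in I_\delta(x)$. The case $\epsilon=\delta=0$ is strong criticality, and the case $\delta=0$ is the approximate notion of [3]. Nearly active pieces were already used in [4, 16, 18].

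A positive $\delta$ makes the guarantee robust. If each $f_j$ is shifted by a constant of absolute value at most $\delta/(2s)$, every selection that becomes active at $x$ belongs to the original $I_\delta(x)$.

The tolerance $\delta$ cannot exceed the order $\epsilon^2/L$. Take $\Omega=\mathbb R$, $q=1$, $f_1(x)=\frac L2x^2$, and $f_2(x)=\frac L2(x-3\epsilon/L)^2$. Let $x$ be $(\epsilon,\delta)$-strongly critical and suppose, by symmetry, that $f_1(x)\le f_2(x)$. Then $|x|\le\epsilon/L$, so $|f_2'(x)|\ge2\epsilon$ and $f_2(x)-f_1(x)\le15\epsilon^2/(2L)$. Hence no such point exists when $\delta\ge15\epsilon^2/(2L)$.

A *neighbor* of a selection $C$ is a selection obtained from $C$ by exchanging one index. There are $q(m-q)<sm$ neighbors. Given another selection $B$, pair the elements of $C\setminus B$ with those of $B\setminus C$. This gives $p\le s$ neighbors $C_1,\dots,C_p$ of $C$ such that, for any numbers, vectors, or functions $z_1,\dots,z_m$,

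$$\sum_{j\in B}z_j-\sum_{j\in C}z_j=\sum_{i=1}^p\Big(\sum_{j\in C_i}z_j-\sum_{j\in C}z_j\Big). \tag{3}$$

Besides the nonexpansiveness of $P_\Omega$, we use two standard facts. Let $x\in\Omega$, $g\in\mathbb R^n$, and $\alpha>0$. The minimizer of $\psi(d)=g^Td+\frac\alpha2\|d\|^2$ on $\Omega-x$ is $d^*=P_\Omega(x-g/\alpha)-x$, and strong convexity gives

$$\psi(d)-\psi(d^*)\ge\tfrac\alpha2\|d-d^*\|^2\quad\text{for all }d\in\Omega-x. \tag{4}$$

Moreover, by [7, Lemma 2.2],

$$\|P_\Omega(x-g)-x\|\le\alpha\,\|P_\Omega(x-g/\alpha)-x\|\quad\text{if }\alpha\ge1. \tag{5}$$

## 3 Separation of ties in the regularized first-order model

Throughout this section, Assumption A1 holds and $x\in\Omega$, $\sigma>0$, and $\eta>0$ are fixed. Only the values and gradients of the $f_j$ at $x$ are used. Let $D=\Omega-x$, $\ell_j(d)=f_j(x)+\nabla f_j(x)^Td$, and $\ell_C=\sum_{j\in C}\ell_j$. For each selection $C$, define

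$$Q_C(d)=\ell_C(d)-F_{\min}(x)+\tfrac\sigma2\|d\|^2,\qquad N_C(d)=Q_C(d)+\tfrac\sigma2\|d\|^2+2\eta.$$

Note that $Q_C(0)\ge0$ and $N_B-N_C=Q_B-Q_C=\ell_B-\ell_C$.

We look for a selection $C$ and a step $d\in D$ with $Q_C(d)\le-\eta$. When none is found, we examine the exchanges $h=\ell_B-\ell_C$, where $B$ is a neighbor of $C$. An exchange is harmless if $N_C+sh\ge0$ on $D$. The factor $s$ ensures that no combination of harmless exchanges gives much descent. If an exchange is not harmless, a point at which the inequality fails is called a *witness*. Moving toward a witness separates the two functions being exchanged.

Such moves may create new ties and change the active selection. We control both effects with a concave potential. Define

$$c=2\lceil\log_2m\rceil,\qquad \kappa=12\,c\,s\,m, \tag{6}$$

$$\beta=\frac{\eta}{\kappa^2},\qquad \mu=\frac{\beta}{4m},\qquad \rho=\frac{\mu}{cs}=\frac{3\beta}{\kappa},\qquad \tau=\frac{\beta}{4\kappa^2}=\frac{\eta}{4\kappa^4}. \tag{7}$$

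Note that $\kappa\ge48s$. For $w\ge0$, let $\varphi(w)=\beta w/(\beta+w)$. This function is concave and satisfies $0<\varphi'(w)\le1$ and $w\varphi'(w)\le\varphi(w)\le w$. Given witnesses $d^1,\dots,d^t\in D$ with weights $\omega_1,\dots,\omega_t>0$, define

$$\Phi_t(C)=Q_C(0)+\sum_{a=1}^t\varphi\big(\omega_aN_C(d^a)\big),\qquad |h|_t=\max_{1\le a\le t}\omega_a|h(d^a)|,$$

with the convention $|h|_0=0$.

**Algorithm 3.1:** The input is $x\in\Omega$, $\sigma>0$, and $\eta>0$. Set $t\leftarrow0$ and find some $C\in I_0(x)$ by sorting.

**Step 1.** For $B=C$ and for each neighbor $B$ of $C$, compute the minimizer $d$ of $Q_B$ on $D$. If $Q_B(d)\le-\eta$ for one of them, stop and return the *descent pair* $(B,d)$.

**Step 2.** If some neighbor $B$ of $C$ satisfies $\Phi_t(B)\le\Phi_t(C)-\tau/s$, set $C\leftarrow B$ and go to Step 1.

**Step 3.** For each neighbor $B$ of $C$ such that $h=\ell_B-\ell_C$ satisfies $|h|_t\le\rho$, compute the minimizer $d$ of $N_C+sh$ on $D$. If $N_C(d)+sh(d)<0$ for one of them, set $t\leftarrow t+1$, $h_t=h$, $d^t=d$, and $\omega_t=\mu/N_C(d)$, and go to Step 1.

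**Step 4.** Compute

$$\lambda_a=\omega_a\,\varphi'\big(\omega_aN_C(d^a)\big),\qquad \Lambda=1+\sum_{a=1}^t\lambda_a,\qquad u=\frac1\Lambda\sum_{a=1}^t\lambda_ad^a,$$

and return the *candidate pair* $(C,u)$.

**Remark.** Each minimization in Steps 1 and 3 is one projection. Local search by single exchanges is classical in trimmed regression [14]. Here it is applied to $\Phi_t$ instead of the objective.

Whenever Step 2 is reached, $B=C$ and all neighbors $B$ of $C$ satisfy

$$N_B(d)\ge\eta+\tfrac\sigma2\|d\|^2\ge\sqrt{2\sigma\eta}\,\|d\|\quad\text{for all }d\in D. \tag{8}$$

Thus all weights and all arguments of $\varphi$ are positive, and the steps are well defined. We first bound the number of witnesses. The proof borrows the girth argument used for greedy spanners in [2].

**Lemma 3.1.** *Algorithm 3.1 generates fewer than $2m$ witnesses, and each of them satisfies*

$$\omega_a\le\frac\mu\eta,\qquad \omega_a\|d^a\|\le\frac{\mu}{\sqrt{2\sigma\eta}},\qquad \omega_a|h_a(d^a)|>c\rho. \tag{9}$$

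*Proof.* The first two inequalities follow from (8) and the definition of $\omega_a$. When $d^a$ is generated, $|h_a(d^a)|>N_C(d^a)/s$. Hence $\omega_a|h_a(d^a)|>\mu/s=c\rho$.

Each $h_a$ has the form $\ell_l-\ell_j$, where $j$ and $l$ are the exchanged indices. Consider the multigraph on $\{1,\dots,m\}$ that has one edge $e_a=\{j,l\}$ for each witness. We claim that it has no cycle of length at most $c$, where two parallel edges count as a cycle of length two.

Suppose that such a cycle exists, and let $e_a$ be its edge of smallest index. Every other edge $e_b$ of the cycle was generated later and passed the test $|h_b|_{b-1}\le\rho$. In particular, $\omega_a|h_b(d^a)|\le\rho$. Going around the cycle expresses $h_a$ as a sum of at most $c-1$ terms $\pm h_b$. Therefore $\omega_a|h_a(d^a)|\le(c-1)\rho$, which contradicts (9).

Now suppose that the graph has $2m$ edges at some moment. Repeatedly delete a vertex of degree at most two. If this exhausted the vertices, it would delete at most $2(m-1)$ edges. So a nonempty subgraph of minimum degree at least three remains. From any of its vertices there are at least $3\cdot2^{c/2-1}>m$ non-backtracking walks of length $c/2$. Two of them have the same endpoint, so their union contains a cycle of length at most $c$. This contradicts the claim. □

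**Theorem 3.1.** *Algorithm 3.1 stops after $O(s^4m^3\log^2m)$ projections and $O((n+m)s^4m^3\log^2m)$ operations. During its whole execution, the current selection satisfies*

$$0\le\Phi_t(C)\le\beta/2. \tag{10}$$

*Proof.* The potential is nonnegative by (8), and its initial value is zero. It decreases at each move of Step 2. Each new witness increases it by $\varphi(\mu)\le\mu$. By Lemma 3.1, the total increase is at most $2m\mu=\beta/2$, which proves (10).

It follows that Step 2 makes at most $(\beta/2)/(\tau/s)=2s\kappa^2$ moves. Hence Step 1 is executed at most $2s\kappa^2+2m=O(s^3m^2\log^2m)$ times. One pass through Steps 1–3 needs at most $2sm$ projections. If the numbers $\ell_j(d^a)$ and $N_C(d^a)$ are stored, a pass needs $O(n+m)$ operations per neighbor and $O(m(n+m))$ operations for the updates. Step 4 needs $O(mn)$ operations. □

The next theorem describes candidate pairs. Its conclusion covers all selections that are nearly active in the model at $u$, although there may be exponentially many of them.

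**Theorem 3.2.** *Suppose that Algorithm 3.1 returns a candidate pair $(C,u)$. Then $u\in D$ and $\sigma\|u\|^2\le\tau/2$. Moreover, every selection $B$ with $\ell_B(u)\le\ell_C(u)+\tau$ satisfies*

$$\Big\|P_\Omega\Big(x-\frac1{2\sigma}\nabla F_B(x)\Big)-(x+u)\Big\|\le\frac32\sqrt{\frac\eta\sigma}. \tag{11}$$

*Proof.* The point $u$ is a convex combination of $0,d^1,\dots,d^t$, so $u\in D$. Since $0<\lambda_a\le\omega_a$, Lemma 3.1 gives

$$1\le\Lambda\le1+\frac{2m\mu}{\eta}\le2,\qquad \sigma\|u\|^2\le\frac{(2m\mu)^2}{2\eta}=\frac{\beta^2}{8\eta}=\frac\tau2.$$

Let $w_a=\omega_aN_C(d^a)$. By (10), $\varphi(w_a)\le\beta/2$, and therefore $0<w_a\le\beta$.

We first consider a single neighbor $C'$ of $C$. Let $h=\ell_{C'}-\ell_C$ and $z_a=\omega_ah(d^a)$. By (8), $w_a+z_a=\omega_aN_{C'}(d^a)>0$. Define

$$R(h)=\sum_{a=1}^t\big[\varphi(w_a)+\varphi'(w_a)z_a-\varphi(w_a+z_a)\big].$$

Using $\varphi(w)=\beta-\beta^2/(\beta+w)$ and $w_a\le\beta$, we obtain

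$$R(h)=\sum_{a=1}^t\frac{\beta^2z_a^2}{(\beta+w_a)^2(\beta+w_a+z_a)}\ge\sum_{a=1}^t\frac{z_a^2}{4(2\beta+|z_a|)}\ge0.$$

Each term of the last sum is strictly increasing in $|z_a|$, and $\rho\le\beta$. Thus

$$|h|_t>\rho\quad\text{implies}\quad R(h)>\frac{\rho^2}{12\beta}=3\tau. \tag{12}$$

Since $h$ is affine and Step 2 made no move in the last pass,

$$\Lambda h(u)=h(0)+\sum_{a=1}^t\varphi'(w_a)z_a=\Phi_t(C')-\Phi_t(C)+R(h)\ge R(h)-\frac\tau s. \tag{13}$$

Now let $B$ satisfy $\ell_B(u)\le\ell_C(u)+\tau$. By (3), $\ell_B-\ell_C=\sum_{i=1}^ph^{(i)}$, where $p\le s$ and $h^{(i)}=\ell_{C_i}-\ell_C$ for neighbors $C_i$ of $C$. Summing (13) over these neighbors gives

$$\sum_{i=1}^pR(h^{(i)})\le\Lambda\big(\ell_B(u)-\ell_C(u)\big)+\frac{p\tau}{s}\le3\tau.$$

All terms on the left are nonnegative, so (12) shows that $|h^{(i)}|_t\le\rho$ for every $i$. Each $h^{(i)}$ was therefore examined in the last execution of Step 3, which found $N_C+sh^{(i)}\ge0$ on $D$. Together with (8), this yields

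$$N_B=\Big(1-\frac ps\Big)N_C+\frac1s\sum_{i=1}^p\big(N_C+sh^{(i)}\big)\ge0\quad\text{on }D.$$

On the other hand, the convexity of $N_C$, the inequality $w\varphi'(w)\le\varphi(w)$, and (10) give

$$\Lambda N_C(u)\le N_C(0)+\sum_{a=1}^t\varphi'(w_a)w_a\le2\eta+\Phi_t(C)\le2\eta+\frac\beta2.$$

Hence $N_B(u)\le N_C(u)+\tau\le2\eta+\beta/2+\tau\le9\eta/4$. Let $d^*$ be the minimizer of $N_B$ on $D$. By (4) with $\alpha=2\sigma$,

$$\sigma\|u-d^*\|^2\le N_B(u)-N_B(d^*)\le\frac{9\eta}4.$$

Since $x+d^*=P_\Omega(x-\nabla F_B(x)/(2\sigma))$, this is (11). □

## 4 Regularized first-order method with polynomial-cost iterations

The method tries the step given by a descent pair, and it checks the accuracy of the linear models at the point given by a candidate pair. If either test fails, the regularization parameter is doubled. A candidate that passes its test is reported, and the method continues with half the tolerance. A user who needs only one tolerance stops at the first report.

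Number the selections from $0$ to $r-1$ in lexicographic order. The list is not stored, since the successor of a selection can be found in $O(m)$ operations. At iteration $k$, the objects of Section 3 refer to $(x,\sigma,\eta)=(x^k,\sigma_k,\eta_k)$.

**Algorithm 4.1:** The input is $x^0\in\Omega$, $\sigma_0\ge1$, and $\epsilon_0>0$. Set $k\leftarrow0$.

**Step 1.** Set $\eta_k=\epsilon_k^2/(16\sigma_k)$. Let $C$ be the selection numbered $k\bmod r$, and compute the minimizer $d$ of $Q_C$ on $D$. If $Q_C(d)\le-\eta_k$, go to Step 3.

**Step 2.** Run Algorithm 3.1. If it returns a descent pair, call it $(C,d)$ and go to Step 3. If it returns a candidate pair $(C,u)$, go to Step 4.

**Step 3.** If

$$F_{\min}(x^k+d)\le F_{\min}(x^k)+Q_C(d)-\frac{\sigma_k}4\|d\|^2, \tag{14}$$

set $(x^{k+1},\sigma_{k+1},\epsilon_{k+1})=(x^k+d,\sigma_k,\epsilon_k)$. Otherwise, set this triple to $(x^k,2\sigma_k,\epsilon_k)$. Go to Step 5.

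**Step 4.** Let $y^k=x^k+u$ and test the conditions

$$|F_B(y^k)-\ell_B(u)|\le\frac{\sigma_k}2\|u\|^2\quad\text{for all selections }B, \tag{15}$$

$$\|\nabla F_B(y^k)-\nabla F_B(x^k)\|\le\sigma_k\|u\|\quad\text{for }B=C\text{ and all neighbors }B\text{ of }C. \tag{16}$$

If both hold, *report* $y^k$ and set $(x^{k+1},\sigma_{k+1},\epsilon_{k+1})=(x^k,\sigma_k,\epsilon_k/2)$. Otherwise, set this triple to $(x^k,2\sigma_k,\epsilon_k)$.

**Step 5.** Set $k\leftarrow k+1$ and go to Step 1.

**Remark 1.** Condition (15) needs no enumeration. It suffices to sort the numbers $f_j(y^k)-\ell_j(u)$ and check the sum of the $q$ smallest and the sum of the $q$ largest.

**Remark 2.** The cyclic test in Step 1 is used only for the asymptotic result in Theorem 4.3. It is a deterministic counterpart of the random choice of a piece in [18] and of the random exploration step in [12].

To bound the number of iterations, we need the following assumption.

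**Assumption A2.** *There are $L>0$ and $F_{\rm low}\in\mathbb R$ such that $\|\nabla F_C(y)-\nabla F_C(x)\|\le L\|y-x\|$ and $F_{\min}(x)\ge F_{\rm low}$ for all $x,y\in\Omega$ and all selections $C$.*

**Theorem 4.1.** *Under Assumptions A1 and A2, every iteration of Algorithm 4.1 is well defined and*

$$\sigma_k\le\sigma_{\max}:=\max\{\sigma_0,4L\}.$$

*In particular, the regularization parameter is doubled at most $\lfloor\log_2(\sigma_{\max}/\sigma_0)\rfloor$ times.*

*Proof.* Step 2 terminates by Theorem 3.1. All trial points lie in $\Omega$, by construction and by Theorem 3.2. Since $\Omega$ is convex, Assumption A2 gives $|F_B(x^k+d)-\ell_B(d)|\le\frac L2\|d\|^2$ for all $d\in D$ and all $B$. If $\sigma_k\ge2L$, then (15) and (16) hold whenever they are tested. So does (14), because

$$F_{\min}(x^k+d)\le\ell_C(d)+\frac L2\|d\|^2=F_{\min}(x^k)+Q_C(d)-\frac{\sigma_k-L}2\|d\|^2.$$

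Thus a doubling can occur only when $\sigma_k<2L$. □

The next lemma transfers Theorem 3.2 from the model to the original functions. It does not use Assumption A2.

**Lemma 4.1.** *Under Assumption A1, every reported point $y^k$ is $(\epsilon_k,\delta_k)$-strongly critical, with $\delta_k=\epsilon_k^2/(128\,\kappa^4\sigma_k)$.*

*Proof.* We omit the index $k$. By (7), $\delta=\tau/2$. Let $B\in I_\delta(y)$. Then $F_B(y)\le F_C(y)+\delta$, so (15) and Theorem 3.2 give

$$\ell_B(u)-\ell_C(u)\le\delta+\sigma\|u\|^2\le\tau.$$

Therefore (11) holds for $B$. Applying (3) to $z_j=\nabla f_j(y)-\nabla f_j(x)$ and using (16), we get

$$\|\nabla F_B(y)-\nabla F_B(x)\|\le(2s+1)\sigma\|u\|\le3s\sigma\|u\|.$$

Also, $\|u\|\le\sqrt{\tau/(2\sigma)}\le\kappa^{-2}\sqrt{\eta/\sigma}$ and $\kappa\ge48s$. By (11) and the nonexpansiveness of $P_\Omega$,

$$\Big\|P_\Omega\Big(y-\frac1{2\sigma}\nabla F_B(y)\Big)-y\Big\|\le\frac32\sqrt{\frac\eta\sigma}+\|u\|+\frac{3s}2\|u\|\le2\sqrt{\frac\eta\sigma}.$$

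Finally, (5) with $\alpha=2\sigma$ gives $\chi_B(y)\le4\sqrt{\sigma\eta}=\epsilon$. □

We can now state the main result.

**Theorem 4.2.** *Let Assumptions A1 and A2 hold, let $\epsilon>0$, and run Algorithm 4.1 with $\epsilon_0=\epsilon$. Within*

$$\left\lfloor16\,\sigma_{\max}\,\frac{F_{\min}(x^0)-F_{\rm low}}{\epsilon^2}\right\rfloor+\left\lfloor\log_2\frac{\sigma_{\max}}{\sigma_0}\right\rfloor+1 \tag{17}$$

*iterations, it reports an $(\epsilon,\delta)$-strongly critical point of problem* (1)*, where*

$$\delta=\frac{\epsilon^2}{128\,\sigma_{\max}\,\big(24\,s\,m\lceil\log_2m\rceil\big)^4}. \tag{18}$$

*After the initial evaluation at $x^0$, each iteration evaluates $f_1,\dots,f_m$ and their gradients at one point of $\Omega$. Each iteration needs $O(s^4m^3\log^2m)$ projections and $O((n+m)s^4m^3\log^2m)$ operations, with universal implied constants.*

*Proof.* Before the first report, $\epsilon_k=\epsilon$, and each iteration either doubles $\sigma_k$ or accepts a step. By (14), an accepted step decreases $F_{\min}$ by at least $\eta_k\ge\epsilon^2/(16\sigma_{\max})$. The other iterations leave $x^k$ unchanged. So the first term of (17) bounds the number of accepted steps, and by Theorem 4.1 the second term bounds the number of doublings.

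The property of the reported point follows from Lemma 4.1, (6), and $\sigma_k\le\sigma_{\max}$. The only new evaluation point of an iteration is $x^k+d$ or $y^k$. By Remark 1, the work outside Step 2 is one projection and $O(smn+m\log m)$ operations. The work in Step 2 is bounded by Theorem 3.1. □

**Remark 3.** For $L\ge1$ and $\sigma_0=1$, the first term of (17) is optimal up to a constant factor. In sufficiently high dimension, any method needs a constant times $L\Delta\epsilon^{-2}$ evaluations, in the worst case, to find a point with $\|\nabla f\|\le\epsilon$ for a function $f$ with $L$-Lipschitz gradient and initial gap $\Delta$ [8]. That problem is the case $\Omega=\mathbb R^n$, $f_1=\dots=f_m=f/q$ of (1).

The following theorem, together with Theorem 4.2, answers the question of [3] recalled in the introduction.

**Theorem 4.3.** *Under Assumptions A1 and A2, Algorithm 4.1 reports infinitely many points. Every limit point of $\{x^k\}$, and every limit point of the reported points, is strongly critical.*

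*Proof.* By Theorem 4.1, $\sigma_k$ equals some $\bar\sigma$ for all large $k$, and from then on no test in Steps 3 and 4 fails. If there were only finitely many reports, every late iteration would decrease $F_{\min}$ by at least a fixed positive amount, contrary to Assumption A2. So there are infinitely many reports, and $\eta_k\to0$. The sequence $\{F_{\min}(x^k)\}$ is nonincreasing and bounded below. Hence (14) gives $\|x^{k+1}-x^k\|\to0$.

Let $x^*$ be a limit point of $\{x^k\}$, and suppose that $\chi_C(x^*)>0$ for some $C\in I_0(x^*)$. Let $z=P_\Omega(x^*-\nabla F_C(x^*)/\bar\sigma)$. By (5), $z\ne x^*$. By (4), the continuous function

$$x\mapsto F_C(x)-F_{\min}(x)+\nabla F_C(x)^T(z-x)+\frac{\bar\sigma}2\|z-x\|^2$$

is negative at $x^*$. It is therefore at most some $-\zeta<0$ on a neighborhood of $x^*$.

Take a subsequence converging to $x^*$, and advance each of its indices by less than $r$ to an iteration at which Step 1 examines $C$. Since $\|x^{k+1}-x^k\|\to0$, these iterates also converge to $x^*$. At all sufficiently late iterations of this kind, Step 1 finds $Q_C(d)\le Q_C(z-x^k)\le-\zeta\le-\eta_k$. The step is accepted and decreases $F_{\min}$ by at least $\zeta$. This cannot happen infinitely often, so $x^*$ is strongly critical.

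Finally, Theorem 3.2 and $\eta_k\to0$ show that $\|y^k-x^k\|\to0$ along the reports. Thus every limit point of the reported points is a limit point of $\{x^k\}$. □

**Remark 4.** The results of Sections 3 and 4 remain valid if the selections are restricted to the bases of a matroid of rank $q$ on $\{1,\dots,m\}$, at the additional cost of polynomially many independence tests per iteration. Neighbors are then bases that differ by one exchange. Identity (3) follows from Brualdi's theorem [6]: for bases $C$ and $B$, there is a bijection $\pi:C\setminus B\to B\setminus C$ such that every $(C\setminus\{j\})\cup\{\pi(j)\}$ is a basis. Sorting is replaced by the greedy algorithm, and the test in Step 1 of Algorithm 4.1 is skipped for sets that are not bases. The proofs are otherwise unchanged. Partition matroids give the objectives $\sum_i\min_jf_{ij}(x)$ used in clustering.

## 5 Hardness results for the constrained case

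Testing stationarity is known to be hard for piecewise affine functions [20], and so is approaching a local minimizer of a quadratic over a polytope [1]. Parts (a) and (b) of the next theorem are results of this kind for the LOVO problem. Part (c) concerns the tolerance (18).

The feasible sets that we use are products of the pyramid

$$\Pi=\{v=(v_0,v_1,\dots,v_\nu)\mid |v_j|\le v_0\le1\text{ for }j=1,\dots,\nu\}.$$

Projection onto these sets is cheap. Projecting a point $a$ onto $\Pi$ reduces to minimizing the convex piecewise quadratic $(v_0-a_0)^2+\sum_{j\ge1}\max\{0,|a_j|-v_0\}^2$ over $v_0\in[0,1]$.

**Theorem 5.1.** *Consider instances of* (1) *in which the $f_j$ are linear with rational coefficients and $\Omega$ is a product of copies of $\Pi$. Fix $\theta\in(0,1]$ and $\gamma\in[0,1/2)$. Unless* P = NP*, none of the following tasks can be performed in time polynomial in the bit size of the input.*

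*(a) Given $x\in\Omega$, find $C\in I_0(x)$ with $\chi_C(x)\ge\theta\chi_B(x)$ for all $B\in I_0(x)$. This is Step 1 of* [3, Algorithm 4.1].

*(b) Find a point at distance less than $1/2$ from a strongly critical point.*

*(c) Given $\epsilon\ge1/(2n)$, find an $(\epsilon,\epsilon^2/m^\gamma)$-strongly critical point, even if $F_{\min}(0)-\min_\Omega F_{\min}\le m$.*

*Proof.* It is NP-complete to decide whether a graph on $\{1,\dots,\nu\}$ with edge set $E$ has a cut with at least $b$ edges, where $1\le b\le|E|$ [11]. Call such a cut *large*.

For an integer $K\ge1$, let $\Omega=\Pi^K$ and write $x=(v^1,\dots,v^K)$. Set $q=K|E|$ and $m=2q$. For each block $i$ and each edge $\{j,l\}$, introduce the two functions

$$\pm(v^i_j-v^i_l)+\frac{2b-1}{q}\,(v_0^1+\dots+v_0^K).$$

The last term is common to all $m$ functions. So the $q$ smallest values are obtained by taking the smaller function of each pair, and

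$$F_{\min}(x)=\sum_{i=1}^KH(v^i),\qquad H(v)=(2b-1)v_0-\sum_{\{j,l\}\in E}|v_j-v_l|.$$

Thus $F_{\min}(0)=0$ and $F_{\min}\ge-m$ on $\Omega$. Let $\epsilon=1/(2\nu+2)$, so that $\epsilon\ge1/(2n)$. We establish two claims.

*Claim 1. If there is no large cut and $\chi_C(x)\le\epsilon$ for some selection $C$, then $\|x\|=\chi_C(x)$.*

For fixed $v_0$, the convex function $\sum_E|v_j-v_l|$ is maximized when $v_j=\pm v_0$ for all $j\ge1$. Its maximum is therefore at most $2(b-1)v_0$. Hence $H(v)\ge v_0\ge\|v\|/\sqrt{\nu+1}$ on $\Pi$, and $F_{\min}(z)\ge2\epsilon\|z\|$ on $\Omega$. Let $g=\nabla F_C$ and $z=P_\Omega(x-g)$. Since $0\in\Omega$, we have $(x-g-z)^T(0-z)\le0$. Consequently,

$$2\epsilon\|z\|\le F_C(z)=g^Tz\le(x-z)^Tz\le\epsilon\|z\|.$$

So $z=0$, which proves the claim.

*Claim 2. If there is a large cut and $x\in\Omega$ satisfies $\|x\|\le\epsilon$, then $\chi_C(x)>\epsilon$ for some $C\in I_{\delta'}(x)$, where $\delta'=4|E|\,\|x\|/\sqrt K$.*

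Choose a block $i$ with $\|v^i\|\le\|x\|/\sqrt K$. Let $w\in\Pi$ have $w_0=1$ and entries $w_j=\pm1$ that describe a large cut, so that $H(w)\le-1$. Form $C$ by taking one function from each pair. In block $i$, choose the sign so that $\pm(w_j-w_l)\le0$. In the other blocks, choose a function that is smallest at $x$. Then

$$F_C(x)-F_{\min}(x)\le2\sum_{\{j,l\}\in E}|v^i_j-v^i_l|\le\delta'.$$

The $i$th block $g$ of $\nabla F_C$ satisfies $g^Tw=H(w)\le-1$. Let $z=P_\Pi(v^i-g)$, and suppose that $\chi_C(x)\le\epsilon$. The projection onto $\Omega$ acts blockwise, so $\|z-v^i\|\le\epsilon$ and $z_0\le2\epsilon<1$. Therefore $z+\alpha w\in\Pi$ for small $\alpha>0$, which implies $(v^i-g-z)^Tw\le0$. This gives the contradiction

$$1\le-g^Tw\le(z-v^i)^Tw\le\epsilon\sqrt{\nu+1}<1,$$

and the claim follows.

For (a), take $K=1$ and $x=0$. If there is no large cut, the origin minimizes every $F_C$ on $\Omega$, so every $\chi_C(0)$ vanishes. If there is a large cut, Claim 2 shows that any valid answer $C$ has $\chi_C(0)>0$. One projection distinguishes the two cases.

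For (b), take $K=1$ again. If there is no large cut, Claim 1 shows that the origin is the only strongly critical point. Suppose that there is a large cut. A strongly critical point minimizes some linear function $F_C$ on $\Pi$. This function is zero at the origin and takes odd integer values at the other vertices of $\Pi$, all of which have $v_0=1$. So its set of minimizers is either $\{0\}$ or a subset of $\{v_0=1\}$. By Claim 2, the origin is not strongly critical. Thus a valid answer has $v_0>1/2$ exactly when there is a large cut.

For (c), take $K=(8|E|^2/\epsilon)^{\lceil2/(1-2\gamma)\rceil}$, which is polynomial in the size of the graph. Then $K^{1/2-\gamma}\ge8|E|^2/\epsilon$, and hence

$$\frac{4|E|\,\epsilon}{\sqrt K}\le\frac{\epsilon^2}{2|E|\,K^\gamma}\le\frac{\epsilon^2}{m^\gamma}.$$

Let $x$ be $(\epsilon,\epsilon^2/m^\gamma)$-strongly critical. By the two claims, $\|x\|>\epsilon$ exactly when there is a large cut. □

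**Remark.** The instances in (c) satisfy Assumption A2 with $L=1$, and (17) is polynomial in their size. So, unless P = NP, no polynomial-time method attains (18) with its dependence on $m$ replaced by a constant or by a power of $\log m$. Part (b) explains why Theorem 4.3 gives no rate for the distance to the set of strongly critical points.

## 6 Conclusions

For LOVO problems with Lipschitz gradients and an objective that is bounded below, approximate strongly critical points can be computed on any closed convex set with $O(\epsilon^{-2})$ evaluations and polynomial work per evaluation. The guarantee extends to nearly active selections, with a tolerance of optimal order in $\epsilon$, and the limit points of the method are strongly critical.

Several questions remain open. The loss in the tolerance is at most of order $(sm\log m)^4$, while Theorem 5.1 excludes only $m^\gamma$ with $\gamma<1/2$, so the right exponent is unknown. Our operation counts assume exact arithmetic and exact projections, and we have not analyzed rounding errors or bit complexity. The constants were chosen to keep the proofs short, and the method has not been tested numerically. It would also be interesting to use the separation of ties inside an augmented Lagrangian method for LOVO problems with general constraints.
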